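# The expansion threshold for lognormal firing rates in linear networks with independent synapses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: In the linear model of Koulakov, Hromadka and Zador, spontaneous firing rates form the principal eigenvector of the synaptic matrix. Independent weights in a randomly wired network give nearly equal rates, so lognormal rates have been read as evidence that the weights onto a neuron are correlated. Here we determine how far this inference extends beyond random wiring. Every neuron makes and receives exactly $K$ synapses, $K$ is large, and the number of neurons is at most polynomial in $K$. The weights are positive, independent and identically distributed, with nonzero variance and all moments finite. The expansion $h$ is the least number of outside inputs per neuron received by a group of at most half the neurons. If $h\gg(K\ln K)^{1/3}$, the coefficient of variation of the rates tends to zero for every wiring diagram. This order cannot be lowered: at any smaller order, suitable wiring makes the histogram of rates approach any prescribed distribution. At any order smaller than $K^{1/3}$, a hierarchy of interchangeable areas gives lognormal rates of any width, with convergence of all moments. The examples are asymptotic and specially wired.

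## Introduction

Firing rates and synaptic strengths in the cortex both have approximately lognormal distributions (Hromadka et al., 2008; Song et al., 2005). Koulakov et al. (2008) pointed out that the second fact does not explain the first. A neuron in a randomly wired network averages over many inputs, so independent weights leave all neurons with almost the same rate. They showed that correlations among the weights onto each neuron restore a lognormal distribution, predicted that such correlations must be present, and proposed a test for them.

The averaging argument assumes that every pair of neurons is equally likely to be connected. Real networks are organized in space and in modules, and activity can remain in one part of such a network for a long time. Small chance differences between parts then accumulate. Correlated weights can be inferred from the rates only if the wiring prevents this.

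We ask two questions. How well connected must a network be for independent weights to force nearly equal rates? For networks with $K$ inputs and outputs per neuron and size polynomial in $K$, we find that the dividing line lies at $(K\ln K)^{1/3}$ outside inputs per neuron. Can a lognormal distribution arise below this line without being written into the wiring? We construct a network of interchangeable areas in which it does, through a central limit theorem across scales.

## Methods

### Wiring diagrams and weights

A *wiring diagram* is an $N\times N$ matrix $A$ of zeros and ones whose row and column sums all equal $K$. The entry $A_{ij}=1$ denotes a synapse from $j$ to $i$. Diagonal entries are allowed, and $A$ need not be symmetric. Throughout, $K\to\infty$ and $N\le K^b$ for a fixed $b\ge2$. The *expansion* of the diagram is

$$h=\min_{0<|S|\le N/2}\ \frac1{|S|}\sum_{i\in S,\ j\notin S}A_{ij}. \tag{1}$$

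We assume $h>0$. The synaptic matrix is $W_{ij}=A_{ij}w_{ij}/K$. The $w_{ij}$ are independent samples from one fixed distribution on $(0,\infty)$ with mean one, variance $s^2>0$ and all moments finite. Lognormal weights of any fixed width are included.

### Networks made of areas and chains

Our examples are built from a *skeleton*. This is a connected undirected graph in which each site has exactly three neighbors, one of which may be the site itself. Let $K$ be a multiple of three. We place $K/3$ neurons at each site and connect each of them to all neurons at the three neighboring sites. The wiring is reciprocal, but the weights in the two directions are independent.

Skeletons have two kinds of parts.

- An *area* is a 3-regular expander in which some edges have been subdivided once. The new sites are its *ports*. Such expanders, with edge expansion bounded below by an absolute constant, exist for all large even sizes (see Hoory et al., 2006). Subdivision changes only the constant.
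- A *chain* of length $m$ is a path of sites $0,1,\dots,m$ whose two ends are ports. Each interior site is its own third neighbor. Each port belongs to one chain.

## Results

### The linear model

Following Koulakov et al. (2008), we define the rates by

$$Wf=\lambda f,\qquad f_i>0. \tag{2}$$

The Perron–Frobenius theorem determines $f$ up to a common factor. Dividing all weights by $\lambda$ makes it a stationary state. We write $\langle\cdot\rangle$ for the average over neurons and $\mathrm{CV}(f)$ for the standard deviation of the rates divided by their mean. Set

$$h_*=(K\ln K)^{1/3}.$$

### Expansion above $h_*$ forces nearly equal rates

**Theorem 1.** *There is a constant $C$, depending only on $b$ and the weight distribution, such that for every wiring diagram with $h\ge Ch_*$,*

$$\mathrm{CV}(f)\le C\left[\left(\frac{h_*}{h}\right)^{3/2}+\left(\frac{\ln K}{K}\right)^{1/2}\right]$$

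*with probability tending to one, uniformly over these diagrams.*

Thus a lognormal distribution of positive width is impossible when $h/h_*\to\infty$. The proof is in Supplementary material 1.

A heuristic calculation explains the scale. A chain of length $\ell$ contains about $\ell K^2$ synapses. Among polynomially many chains, the strongest has a mean weight that exceeds one by about $\sqrt{\ln K}/(K\sqrt\ell)$. Activity diffuses out of a chain at rate $\ell^{-2}$. These quantities balance when $\ell^3\approx K^2/\ln K$, and such a chain receives about $K/\ell\approx h_*$ outside inputs per neuron. Theorem 1 shows that no other arrangement, directed or reciprocal, is sensitive to the weights at a larger order of expansion.

### Below $h_*$ every histogram is attainable

**Theorem 2.** *Fix a probability distribution on $(0,\infty)$ and a sequence $h_K=o(h_*)$. For all large multiples $K$ of three there are wiring diagrams, with $N\le K^2$ and $h\ge h_K$, for which the empirical distribution of the rates converges weakly, in probability, to the given distribution. The rates are rescaled by a common random factor.*

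The diagram is chosen before the weights are drawn. Theorems 1 and 2 together identify $h_*$ as the exact order of the threshold for a lognormal histogram.

In this construction, a chain that happens to be strong drives the rest of the network, and the wiring determines how the drive is shared. A vanishing fraction of neurons fire much faster than the others, so the theorem makes no claim about moments.

### A hierarchy of interchangeable areas generates lognormal rates

In the next example the wiring favors no area over another, and the moments converge.

**Theorem 3.** *Fix $\sigma>0$ and a sequence $h_K=o(K^{1/3})$. For all large multiples $K$ of three there are wiring diagrams, with $N\le K^2$ and $h\ge h_K$, that have the following properties.*

*(i) All but $o(N)$ neurons lie in areas, and any area is mapped onto any other by a symmetry of the diagram.*

*(ii) With the normalization $\langle f\rangle=1$, for every real $p$,*

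$$\langle f^p\rangle\to e^{p(p-1)\sigma^2/2}\quad\text{in probability}.$$

*In particular, the histogram of $\ln f$ converges to a Gaussian with variance $\sigma^2$.*

The areas are grouped into nested clusters. At each level, chance differences in the weights multiply the rates of the subclusters by factors close to one. The product over many levels is lognormal. Theorems 2 and 3 are proved in Supplementary material 2.

### Consequence for the experimental test

Koulakov et al. (2008) proposed comparing the spread of the logarithm of mean synaptic strength across dendrites with its spread after the synapses are shuffled. In our examples, permuting the weights leaves their joint distribution unchanged. The permutation test therefore rejects at no more than its nominal level, for dendrites and for axons alike. Yet the weights and the rates can both be lognormal, with widths chosen independently.

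## Discussion

### Relation to earlier work

Concentration of principal eigenvectors is known for dense matrices with independent entries (Koulakov et al., 2008; see Calvert et al., 2025, for Markov matrices) and for random networks with a nonvanishing spectral gap (Dasaratha, 2020). The usual perturbation argument needs the gap to exceed the norm of the noise, which here is at least of order $K^{-1/2}$. Cheeger's inequality guarantees this only for $h\gg K^{3/4}$. Theorem 1 covers gaps as small as $K^{-4/3+o(1)}$.

Chen et al. (2021) and Cheng et al. (2021) showed that independent asymmetric noise permits gaps far below its norm. We use the same cancellation. Their mean matrix is symmetric and of low rank, whereas ours may be nonsymmetric and of full rank. We replace the rank assumption by a level-set estimate, related to those of Lovász and Kannan (1999) and Kwok et al. (2015), followed by the heat kernel argument of Nash (1958).

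Uneven eigenvectors are known to arise from hubs (Martin et al., 2014), from small degrees (Metz and Neri, 2021), and in hierarchical modular networks (Moretti and Muñoz, 2013). Our examples have equal and diverging degrees. The balance that determines $\ell$ is familiar from one-dimensional random potentials (Halperin, 1965; McKean, 1994). The recursion behind Theorem 3 is that of the hierarchical Anderson model (Bovier, 1990; von Soosten and Warzel, 2017). Lognormal limits built from many weak scales also occur for directed polymers (Caravenna et al., 2017).

Roxin et al. (2011) obtained approximately lognormal rates without correlated weights by using a nonlinear input–output relation. Our examples stay within the linear model.

### Limits of the results

We do not propose the examples as models of cortex. They are locally fully connected and globally sparse, and they rely on differences in growth rate of order $K^{-4/3+o(1)}$. External input or saturation could override such differences. The proof of Theorem 3 gives no useful rate of convergence. We also leave open whether lognormal rates with convergent moments can occur for expansion between $K^{1/3}$ and $h_*$.

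### Conclusions

In linear networks with equal degrees and polynomial size, lognormal rates exclude independent, identically distributed weights when the expansion is much larger than $(K\ln K)^{1/3}$. No expansion bound of smaller order supports this conclusion.

# Supplementary material 1

## Nearly equal rates above the threshold

### 1. Conventions

Write

$$W=P+E,\qquad P=A/K,\qquad E_{ij}=A_{ij}(w_{ij}-1)/K,\qquad \eta=\sqrt{\ln K/K}.$$

The matrix $P$ is doubly stochastic. Norms are Euclidean or operator norms. Positive constants $c,C$ may change from line to line and do not depend on $K$. In this supplement $h$ may be any number with $1\le h\le$ (the expansion).

With probability $1-o(1)$, none of the at most $K^{b+1}$ weights exceeds $K^{1/10}$. In both supplements we condition on this event and divide the weights by their new mean. The rescaling does not change $f$. The weights remain independent and identically distributed, with bounded moments. Their variance, still written $s^2$, changes by $o(1)$. We now have $|E_{ij}|\le2K^{-9/10}$.

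An estimate holds *with overwhelming probability* if its constant can be chosen to make the failure probability smaller than any prescribed power of $1/K$. Polynomially many such estimates can be imposed together.

### 2. Bounds on the noise

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_e$ be independent centered $d_1\times d_2$ matrices with $\|Z_e\|\le R$. Suppose that $\|\sum\mathbb EZ_eZ_e^T\|$ and $\|\sum\mathbb EZ_e^TZ_e\|$ are at most $v$. Then

$$\Pr\Big(\big\|\textstyle\sum Z_e\big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\dfrac{t^2}{2v+2Rt/3}\Big).$$

Let $X,Y$ be fixed matrices with $N$ rows and at most $N$ columns. Write $X_i$ for the rows of $X$ and $\rho(X)=\max_i\|X_i\|$. Apply the inequality to $X^TEY=\sum E_{ij}X_i^TY_j$. The two variance parameters are at most $s^2\|X\|^2\rho(Y)^2/K$ and $s^2\rho(X)^2\|Y\|^2/K$, and $R\le2K^{-9/10}\rho(X)\rho(Y)$. If $Y$ is a single vector $y$, both parameters are at most $s^2\rho(X)^2\|y\|^2/K$. Hence, with overwhelming probability,

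$$\|X^TEY\|\le C\eta\big(\|X\|\rho(Y)+\rho(X)\|Y\|\big),\qquad \|X^TEy\|\le C\eta\,\rho(X)\|y\|. \tag{3}$$

These bounds also hold for $E^T$, and after any fixed set of entries of $E$ is replaced by zeros. The second bound shows that a row or column of $E$, summed over a fixed set of indices, is $O(\eta)$. In particular, $|\lambda-1|\le C\eta$.

**Lemma 1.** *With overwhelming probability:*

*(i) $\|E\|\le C\eta$, $\|PEP\|\le C\eta^2$ and $\|PE^2P\|\le C\eta^3$.*

*(ii) For fixed $X,Y$ with $\|X\|,\|Y\|\le1$, $\rho(X)\le\alpha$, $\rho(Y)\le\beta$ and $1/N\le\alpha\le\beta$,*

$$\|X^TEY\|^2\le C(\beta^2+\alpha\beta\ln K)/K.$$

*The same bound holds for $E^T$.*

*Proof.* The first two bounds follow from (3), since $\rho(P)=\rho(P^T)=K^{-1/2}\le\eta$.

For the others we use standard decoupling. Assign each entry to one of two classes by a fair coin, giving $E=E'+E''$. In an expression quadratic in $E$, the terms involving two different entries sum to four times the average, over splittings, of the same expression in $E'$ and $E''$. It suffices to bound the latter with overwhelming probability for each splitting. Indeed, Markov's inequality then makes the fraction of exceptional splittings an arbitrarily small power of $1/K$, and all the matrices involved are polynomially bounded.

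For $PE^2P$, the terms with a repeated entry contribute at most $\max_iE_{ii}^2\le C\eta^3$. By (3), the matrix $Y'=E''P$ has $\|Y'\|\le C\eta$ and $\rho(Y')\le C\eta^2$. Applying (3) conditionally on $E''$ gives $\|PE'Y'\|\le C\eta^3$.

For (ii), expand $X^TEYY^TE^TX$. The terms with a repeated entry sum to $\sum E_{ij}^2\|Y_j\|^2X_i^TX_i$. Its norm is at most $\beta^2\max_i\sum_jE_{ij}^2$, which is at most $C\beta^2/K$ by the scalar Bernstein inequality. The decoupled term is $X^TE'Y'$, where now $Y'=YY^TE''^TX$. The first bound in (3) gives $\|Y'\|\le C\eta\beta$. The second, with $y$ running over the columns of $YY^T$, gives $\rho(Y')\le C\eta\alpha\beta$. A conditional application of (3) yields $\|X^TE'Y'\|\le C\eta^2\alpha\beta$. ∎

### 3. Slow modes are spread over many neurons

Let $L=I-(P+P^T)/2$ and

$$\mathcal E(u)=u^TLu=\frac1{2K}\sum_{i,j}A_{ij}(u_i-u_j)^2.$$

Let $g$ be the smallest nonzero eigenvalue of $L$. Every set sends out as many synapses as it receives, so Cheeger's inequality (see Hoory et al., 2006) gives

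$$g\ge h^2/(2K^2). \tag{4}$$

The next estimate also uses the fact that each neuron has $K$ distinct partners.

**Lemma 2.** *Let $u\ge0$ have at most $N/2$ nonzero entries, and let $n(t)=\#\{i:u_i>t\}$. Then*

$$\mathcal E(u)\ge ch\sum_{k\in\mathbb Z}\frac{4^k\,n(2^{k+1})}{\max\{n(2^k),K\}}.$$

*Proof.* For an interval $J=(t,t+\Delta]$ with $t>0$, let $u^J$ be $u$ clipped to $[t,t+\Delta]$. For disjoint intervals, $\sum_J\mathcal E(u^J)\le\mathcal E(u)$.

Suppose that at most $K/2$ entries of $u$ lie in $J$. Put

$$S=\{u>t+2\Delta/3\},\qquad T=\{t+\Delta/3<u\le t+2\Delta/3\}.$$

If $K|T|\le h|S|/2$, then at least $h|S|/2$ synapses enter $S$ from outside $S\cup T$. Otherwise, each neuron in $T$ has at least $K/2$ inputs from neurons whose values lie outside $J$, which gives at least $h|S|/4$ synapses. In both cases $u^J$ changes by at least $\Delta/3$ across these synapses. Therefore

$$\mathcal E(u^J)\ge h\,n(t+\Delta)\,\Delta^2/(72K).$$

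Divide $(2^k,2^{k+1}]$ into $\lceil4\max\{n(2^k),K\}/K\rceil$ equal intervals. At least half of them contain at most $K/2$ entries. Sum the last inequality over these intervals and then over $k$. ∎

We need two consequences. First, bounding the denominator by $N$ gives $\mathcal E(u)\ge c(h/N)\|u\|^2$. Applying this to the parts of a vector above and below its median gives

$$g\ge c_0h/N \tag{5}$$

for an absolute constant $c_0$. Second, suppose also that $u_i\le1/K$ and $\sum u_i\le1$. Every nonzero term then has denominator at most $2^{-k}$. By the Cauchy–Schwarz inequality,

$$\mathcal E(u)\ge ch\sum_iu_i^3\ge ch\|u\|^4. \tag{6}$$

**Lemma 3.** *Let $Q_\gamma$ be the spectral projection of $L$ onto $[0,\gamma]$. If $\gamma\ge c_0h/N$, then $\rho(PQ_\gamma)^2$ and $\rho(P^TQ_\gamma)^2$ are at most $C\gamma/h$.*

*Proof.* Let $\nu$ be a row of $P$ or of $P^T$. The vector $\nu_t=e^{-tL}\nu$ is a probability vector with entries at most $1/K$. Hence (6) applies to $u=(\nu_t-2/N)_+$.

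The function $y(t)=\|\nu_t\|^2$ is nonincreasing. While $y\ge16/N$ we have $\|u\|\ge\|\nu_t\|/2$, and so

$$y'=-2\mathcal E(\nu_t)\le-2\mathcal E(u)\le-chy^2.$$

It follows that $y(t)\le16/N+C/(ht)$. Finally, $\|Q_\gamma\nu\|^2\le e^2y(1/\gamma)\le C\gamma/h$. ∎

### 4. Comparing the noise with $\mathcal E$

**Lemma 4.** *Fix $\gamma\ge c_0h/N$, and put*

$$\|x\|_\gamma^2=\mathcal E(x)+\gamma\|x\|^2,\qquad \delta^2=\frac{\ln K}{Kh\gamma}.$$

*With overwhelming probability, $|x^TPEPy|\le C\delta\|x\|_\gamma\|y\|_\gamma$ for all $x,y$.*

*Proof.* Let $R_0=Q_\gamma$ and $R_k=Q_{2^k\gamma}-Q_{2^{k-1}\gamma}$ for $k\ge1$. These projections vanish for $k>C\ln K$, and

$$\sum_k2^k\gamma\|R_kx\|^2\le2\|x\|_\gamma^2.$$

Apply Lemma 1(ii) to $P^TR_k$ and $PR_l$, using the row bounds of Lemma 3. This gives

$$\frac{\|R_kPEPR_l\|^2}{2^{k+l}\gamma^2}\le\frac{C}{Kh\gamma}\Big(2^{-\min(k,l)}+2^{-(k+l)/2}\ln K\Big).$$

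The sum over $0\le k,l\le C\ln K$ is at most $C\delta^2$. Expand $x$ and $y$ in the projections and use the Cauchy–Schwarz inequality. ∎

### 5. Proof of Theorem 1

Work on the event where the preceding estimates hold. For $0\le t\le1$, let $(\lambda,f)$ be the principal eigenpair of $P+tE$. This matrix is nonnegative and irreducible, so the pair depends continuously on $t$. Its row sums give $|\lambda-1|\le C\eta$. With $u=Pf$,

$$f=\sum_{k\ge0}\lambda^{-k-1}(tE)^ku,\qquad \|f-u\|\le C\eta\|u\|. \tag{7}$$

Multiplying the eigenvalue equation by $P$ gives $(\lambda-P)u=tPEf$. By (7),

$$PEf=\lambda^{-1}PEPf+t\lambda^{-2}PE^2Pf+O(\eta^3\|u\|).$$

Lemma 1(i) now yields

$$(\lambda-P)u=tPEPu+O(\eta^3\|u\|), \tag{8}$$

with the errors measured in Euclidean norm.

Use Lemma 4 with $\gamma=g$, which (5) permits. By (4) and $h\ge h_*$,

$$\delta^2\le2(h_*/h)^3,\qquad \delta g=\eta\sqrt{g/h}\ge\eta^3.$$

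Normalize $u=u_0+v$, where $u_0$ is the positive constant unit vector and $v\perp u_0$. Then $\mathrm{CV}(u)=\|v\|$. Put $d=\mathcal E(v)^{1/2}\ge\sqrt g\|v\|$, and suppose that $\|v\|\le1$. The inner products of (8) with $u_0$ and with $v$ give

$$|\lambda-1|\le C\delta\sqrt g\,(\sqrt g+d),\qquad (\lambda-1)\|v\|^2+d^2\le C\delta d\,(\sqrt g+d).$$

Since $\sqrt g\|v\|^2\le d$, these imply $d\le C\delta(\sqrt g+d)$. When $h/h_*$ exceeds a large enough constant, we conclude that

$$\|v\|\le C\delta\le1/2.$$

At $t=0$ we have $v=0$. By continuity $\|v\|$ never reaches one, so the bound holds at $t=1$. Equation (7) gives $\mathrm{CV}(f)\le C(\delta+\eta)$. ∎

We record one more consequence, which does not require $h\ge h_*$. Choose $\gamma=c_0h/N+C'\ln K/(Kh)$, with $C'$ so large that $C\delta\le1$ in Lemma 4. The inner product of (8) with $u$ then gives

$$\lambda-1\le C\Big(\frac hN+\frac{\ln K}{Kh}+\eta^3\Big). \tag{9}$$

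# Supplementary material 2

## Broad distributions of rates below the threshold

### 1. Reduction to the skeleton

Let $n=K/3$, and let $\bar P$ have entries $1/3$ between neighboring sites. Define

$$\zeta_{vv'}=\frac1n\sum_{i\in v,\ j\in v'}E_{ij},\qquad V_v=\sum_{v'}\zeta_{vv'}.$$

Over ordered pairs of neighbors, the $\zeta_{vv'}$ are independent and centered, with variance $s^2/K^2$. Let $F_v$ be the mean rate at site $v$.

**Lemma 5.** *With probability $1-o(1)$, all $\zeta_{vv'}$ are $O(\eta^2)$, the values of $F$ at neighboring sites differ by a factor of at most four, and $f_i=(1+o(1))F_v$ uniformly over $v$ and $i\in v$. Moreover,*

$$\lambda F=(\bar P+Z)F, \tag{10}$$

*where $Z-\zeta$ is diagonal with entries $O(\eta^3)$.*

*Proof.* Let $\Pi$ average over each site. Since $\|\Pi\|=1$ and $\rho(\Pi)=n^{-1/2}$, the proof of Lemma 1(i) gives $\|\Pi E\Pi\|\le C\eta^2$ and $\|\Pi E^2\Pi\|\le C\eta^3$. The first of these bounds controls $\zeta$.

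Each row or column of $E$, summed over a site, is $O(\eta)$. Averaging (2) over a site and using $f>0$ therefore gives

$$\lambda F_v=\sum_{v'\sim v}\big(\tfrac13+O(\eta)\big)F_{v'}.$$

This proves the factor four. It also shows that $u=Pf$, which is constant on each site, equals $(1+O(\eta))F_v$ there.

On site $v$, the vector $E^ku$ depends only on the values of $u$ at the at most $4^k$ sites within distance $k$. That part of $u$ has norm at most $C8^k\sqrt K F_v$. Hence, for $k\ge1$ and $i\in v$,

$$|(E^ku)_i|\le(C\eta)^k\sqrt K F_v,\qquad |(\Pi E^ku)_i|\le(C\eta)^kF_v.$$

We also have the better bounds $|(Eu)_i|\le C\eta F_v$, from the row sums, and $|(\Pi E^2u)_i|\le C\eta^3F_v$, from the bound on $\Pi E^2\Pi$. The series (7) now gives $f_i=(1+o(1))F_v$ and

$$(\Pi Ef)_i=(\zeta F)_v+O(\eta^3)F_v.$$

Averaging (2) over each site proves (10). ∎

For a function $\phi$ on the skeleton, let $\mathrm{TV}(\phi)$ be the sum of $|\phi_v-\phi_{v'}|$ over edges.

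**Lemma 6.** *Suppose that $\Lambda\ge1$ and $\min_x\sum_v|\phi_v-x|\le\Lambda\,\mathrm{TV}(\phi)$ for every $\phi$. Then $h\ge cK/\Lambda$.*

*Proof.* Given $S$ with $|S|\le N/2$, let $\phi_v$ be the fraction of site $v$ that lies in $S$. Its mean $\bar\phi$ is at most $1/2$. The number of synapses entering $S$ is $n^2\chi$, where

$$\chi=\sum_v\sum_{v'\sim v}\phi_v(1-\phi_{v'}).$$

We have $\chi\ge\mathrm{TV}(\phi)$ and $\chi\ge3\sum\phi_v(1-\phi_v)$. Thus

$$\frac{|S|}{2n}\le\sum\phi_v(1-\bar\phi)\le\sum\phi_v(1-\phi_v)+\sum|\phi_v-\bar\phi|\le\big(\tfrac13+2\Lambda\big)\chi.\qquad∎$$

### 2. Rates along a chain and within an area

In this section, $(\lambda,F)$ is the principal eigenpair of $\bar P+tZ$ for some $t\in[0,1]$. This matrix is irreducible with nonnegative off-diagonal entries, so the Perron–Frobenius theorem applies. All estimates are uniform in $t$.

**Lemma 7.** *Let $0,\dots,m$ be consecutive sites of a chain. Suppose that*

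$$m\le K^{2/3},\qquad m^2|\lambda-1|=o(1),\qquad m\max_{k<m}|V_1+\dots+V_k|=o(1).$$

*Then, uniformly for $0\le k<m$,*

$$F_{k+1}-F_k=\frac{F_m-F_0+o(F_0+F_m)}{m}.$$

*Proof.* Put $q_k=F_{k+1}-F_k$ and $q^*=\max|q_k|$. The equation at an interior site reads

$$\tfrac13(q_k-q_{k-1})=\big(\lambda-1-tV_k+O(\eta^3)\big)F_k+O(\eta^2q^*).$$

Sum this over $k$, treating $\sum V_kF_k$ by summation by parts. Use $F_k\le F_0+mq^*$, together with $m^2\eta^3=o(1)$ and $m\eta^2=o(1)$. The result is

$$|q_k-q_0|=o(F_0/m+q^*).$$

The mean of the $q_k$ is $(F_m-F_0)/m$. Hence $q^*=O((F_0+F_m)/m)$, and the claim follows. ∎

Let $L_a$ be the graph Laplacian of an area $a$, and let a bar denote the mean over that area. Because the area is an expander,

$$\sum_{v\in a}|\phi_v-\bar\phi_a|\le C\,\mathrm{TV}(\phi),\qquad \max_{v\in a}|\phi_v-\bar\phi_a|\le C\ln K\,\|L_a\phi\|_\infty. \tag{11}$$

The first inequality follows by applying edge expansion to level sets. For the second, write $\phi-\bar\phi_a=\int_0^\infty e^{-xL_a}L_a\phi\,dx$. On vectors of mean zero, $e^{-xL_a}$ has $\ell^\infty$ operator norm at most $\min(1,\sqrt Ne^{-cx})$.

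At a port $v$, let $q_v$ be the value of $F$ at the adjacent chain site minus $F_v$. Set $q_v=0$ at the other sites of the area. The eigenvalue equation becomes

$$(L_aF)_v=q_v+3t(ZF)_v-3(\lambda-1)F_v. \tag{12}$$

**Lemma 8.** *Suppose that $|\lambda-1|\le\eta^2$, and that $F_v\le G$ and $|q_v|\le K^{-0.55}G$ throughout area $a$. Then $|F_v-\bar F_a|\le K^{-1/2}G$ on the area, and*

$$(\lambda-1)\bar F_a=t\bar V_a\bar F_a+\frac1{3|a|}\sum_{v\in a}q_v+O(\eta^3G). \tag{13}$$

*Proof.* The right side of (12) is $O(K^{-0.55}G)$, so (11) gives the first claim. Consequently $(ZF)_v=V_v\bar F_a+O(\eta^3G)$. Average (12) over the area. ∎

### 3. Proof of Theorem 2

Uniform distributions on finite lists $x_1,\dots,x_J>0$ are weakly dense. By a diagonal argument it suffices to treat one such list. Constants may depend on it.

**Construction.** Choose $\omega\to\infty$ with $\omega\le\ln K$ and $h_K=o(h_*/\omega^3)$. For a constant $C_1$ to be fixed below, put

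$$\ell=\lceil C_1K^{2/3}(\ln K)^{-1/3}\rceil,\qquad m=\lceil\ell/\omega^2\rceil,\qquad r=\lceil K^{1/10}\rceil,\qquad M=\omega^3r\ell.$$

Area $0$, the *center*, has $O(r)$ sites. Attach to it $r$ chains of length $\ell$, each with both ends in the center. We call these *loops*. For $1\le a\le J$, take an area with $(1+o(1))M$ sites and join it to the center by $r_a=\lceil x_ar\rceil$ chains of length $m$. Then $N=K^{53/30+o(1)}\le K^2$, and areas $1,\dots,J$ contain all but $o(N)$ neurons.

**Expansion.** Compare $\bar\phi_a$ with $\bar\phi_0$ along each of the $r_a$ connecting chains and sum the results. By (11),

$$r_a|\bar\phi_a-\bar\phi_0|\le C\,\mathrm{TV}(\phi).$$

The areas therefore contribute at most $C(M/r)\mathrm{TV}(\phi)$ to $\sum_v|\phi_v-\bar\phi_0|$. Every chain has an end in the center, so the chains contribute at most $C\ell\,\mathrm{TV}(\phi)$. Lemma 6 gives

$$h\ge ch_*/\omega^3\ge h_K.$$

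**The eigenvalue.** We claim that, with probability $1-o(1)$,

$$\ell^{-2}\le\lambda-1\le C\omega^3\ell^{-2}. \tag{14}$$

The upper bound is (9), applied with $ch_*/\omega^3$ in place of $h$.

For the lower bound, restrict $\bar P+\zeta$ to the interior of a loop. By (10) and monotonicity of the principal eigenvalue, $\lambda$ is at least the top eigenvalue of this tridiagonal matrix minus $C\eta^3$. The matrix is similar to a symmetric one with off-diagonal entries

$$\sqrt{(\tfrac13+\zeta_{k,k+1})(\tfrac13+\zeta_{k+1,k})}=\tfrac13+\tfrac12(\zeta_{k,k+1}+\zeta_{k+1,k})+O(\eta^4).$$

The unit test vector $\phi_k=\sqrt{2/\ell}\,\sin(\pi k/\ell)$ gives

$$\lambda-1\ge-4\ell^{-2}+\phi^T\zeta\phi-C\eta^3.$$

The variable $\phi^T\zeta\phi$ is a linear combination of independent centered weights, with standard deviation at least $s/(K\sqrt\ell)$. By the Berry–Esseen theorem, its standardized distribution function is within $O(1/K)$ of the Gaussian one. It therefore exceeds $\frac13\sqrt{\ln K}$ standard deviations with probability at least $K^{-1/18-o(1)}$. The $r$ loops are independent, so with probability $1-o(1)$ one of them has

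$$\phi^T\zeta\phi\ge\frac{s\sqrt{\ln K}}{3K\sqrt\ell}\ge\frac s3\,C_1^{3/2}\ell^{-2}.$$

Choose $C_1$ to make this at least $6\ell^{-2}$. Since $\eta^3=o(\ell^{-2})$, (14) follows.

**The rates.** By Bernstein's inequality, every sum of at most $m$ consecutive $V_k$ along a chain is $O(\sqrt{m\ln K}/K)=o(1/m)$. By (14), $m^2(\lambda-1)=O(1/\omega)$. Thus Lemma 7 applies to all connecting chains, and to the first $m$ steps from either end of every loop.

Let $G$ be the maximum of $F$ over all areas, including the center. At the ports of connecting chains, $|q_v|\le CG/m$. At the ports of loops, positivity of $F_m$ gives $q_v\ge-2G/m$. Summing (12) over the center gives $\sum q_v=O(r\eta^2G)$. These three facts imply

$$|q_v|\le CrG/m\le K^{-0.55}G$$

at every port. Lemma 8 therefore applies to every area.

For $a\ge1$, put

$$\theta_a=\frac{r_a}{3m|a|}=(1+o(1))\frac{x_a}{3\omega\ell^2}.$$

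Both $\eta^3$ and $|\bar V_a|\le C\sqrt{\ln K/M}/K$ are $o(\theta_a)$. Equation (13) and Lemma 7 give

$$(\lambda-1+\theta_a)\bar F_a=\theta_a\big(\bar F_0+o(G)\big).$$

By (14), $\theta_a=o(\lambda-1)$. Hence $\bar F_a=o(G)$ for $a\ge1$, which forces $\bar F_0=(1+o(1))G$. We obtain

$$\bar F_a=(1+o(1))\,x_a\,\frac{G}{3\omega\ell^2(\lambda-1)}.$$

The last factor does not depend on $a$. It is at least $cG/\omega^4$, far above the variation $K^{-1/2}G$ within an area. Dividing the rates by this factor and using Lemma 5 completes the proof. ∎

### 4. Networks with a fixed number of equal areas

Fix a finite index set and symmetric couplings $\vartheta_{aa'}>0$ for $a\ne a'$. Let $\psi(z)$ be the positive eigenvector in

$$\mu\psi_a=z_a\psi_a+\sum_{a'\ne a}\vartheta_{aa'}(\psi_{a'}-\psi_a). \tag{15}$$

**Lemma 9.** *Let $h_K=o(K^{1/3})$. There are diagrams with $N\le K^2$ and $h\ge h_K$, made of one area for each index and one chain for each pair, in which the chains contain $o(N)$ neurons. For every real $p$, the ratio $\langle f^p\rangle/\langle f\rangle^p$ converges in distribution to the corresponding ratio for $\psi(z)$, where the $z_a$ are independent standard Gaussians.*

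*Proof.* Choose $\omega\to\infty$ with $\omega\le\ln K$ and $h_K=o(K^{1/3}/\omega^2)$. Give every area the same size $M=(1+o(1))\omega^2K^{2/3}$. Put $\tau=\sqrt3\,s/(K\sqrt M)$. Join $a$ to $a'$ by a chain of length

$$m_{aa'}=\lceil1/(3M\tau\vartheta_{aa'})\rceil\asymp K^{2/3}/\omega.$$

The chains contain a fraction $O(\omega^{-3})$ of the neurons. In a connected skeleton we may take $\Lambda$ to be the number of sites, so Lemma 6 gives $h\ge cK/M\ge h_K$.

The variables $z_a=\bar V_a/\tau$ converge to independent standard Gaussians. By Kolmogorov's maximal inequality, the partial sums in Lemma 7, multiplied by the chain length, are of order $\omega^{-3/2}$ in probability.

Follow the principal eigenpair of $\bar P+tZ$ from $t=0$. Normalize the maximum of $F$ over the areas to one. As long as $|\lambda-1|\le\omega\tau$, we have $m_{aa'}^2|\lambda-1|=O(\omega^{-2})$, so Lemmas 7 and 8 apply. Dividing (13) by $\tau$ gives

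$$\frac{\lambda-1}{\tau}\bar F_a=tz_a\bar F_a+\sum_{a'\ne a}\vartheta_{aa'}(\bar F_{a'}-\bar F_a)+o(1).$$

At an area with $\bar F_a=1-o(1)$, this shows that $|\lambda-1|/\tau\le\max|z_a|+C$. With probability $1-o(1)$ the right side is below $\omega/2$. By continuity, the displayed equation then holds up to $t=1$.

The only nonnegative eigenvector in (15) is $\psi(z)$, which is positive and continuous in $z$. By compactness, $(\bar F_a)-\psi(z)\to0$ in probability when $\psi$ is scaled to have maximum one. By Lemma 7, the values along a chain lie between its end values up to $o(1)$. The chains thus contribute $o(1)$ to each moment. Lemma 5 transfers the conclusion to individual neurons. ∎

### 5. A hierarchy with a lognormal eigenvector

It remains to choose the couplings in (15). Arrange the indices as the leaves of a tree of clusters. The root has level $k_0$. A cluster of level $k\le k_1$ has $k^2$ children of level $k+1$, and the leaves have level $k_1+1$. Let $J_k$ be the number of leaves in a cluster of level $k$.

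Write $\psi_B$ for the mean of $\psi$ over a cluster $B$, and $B_k(a)$ for the cluster of level $k$ that contains $a$. For positive $\theta_k$, the equation

$$\mu\psi_a=z_a\psi_a+\sum_{k=k_0}^{k_1}\theta_k\psi_{B_k(a)} \tag{16}$$

has the form (15) after a shift of $\mu$.

**Lemma 10.** *For each $\sigma>0$ and all large $k_0$, one can choose $k_1$ and deterministic $\theta_k>0$ with the following property. For independent standard Gaussian $z_a$, the positive solution of (16) with mean one satisfies $\langle\psi^p\rangle\to e^{p(p-1)\sigma^2/2}$ in probability as $k_0\to\infty$, for every real $p$.*

*Proof.* In this proof, constants depend only on $\sigma$, and $o(1)$ refers to $k_0\to\infty$. Set

$$\varepsilon_k^2=\frac{\delta_0}{k\ln k},\qquad \sum_{k=k_0}^{k_1}\varepsilon_k^2=\sigma^2.$$

Since $\sum1/(k\ln k)$ diverges, we can choose $k_1$ so that $\delta_0\to0$.

**The recursion.** Starting from the leaves, we define for each cluster a variable $D_B$ that depends only on the $z_a$ with $a\in B$. Let $\tau_k$ be its standard deviation at level $k$. We arrange for its mean to be $d_k=\tau_k/\varepsilon_{k-1}$ when $k>k_0$, and $d_{k_0}=0$ at the root. At a leaf, put $D_a=1/\varepsilon_{k_1}-z_a$.

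For a cluster of level $k$, write the variables of its children as

$$D_i=d_{k+1}(1+\varepsilon_kX_i).$$

The $X_i$ are independent with mean zero and variance one. A bar now denotes the average over children. Let $H$ be the harmonic mean of the $D_i$, and put $\xi_i=H/D_i-1$, so that $\bar\xi=0$. Consider the convex set

$$U_k=\big\{\max_i|X_i|\le1/(2\varepsilon_k),\ \ \overline{X^2}\le4\big\}.$$

On this set,

$$\xi_i=\frac{\varepsilon_k(\bar X-X_i)+O(\varepsilon_k^2)}{1+\varepsilon_kX_i},\qquad |\xi_i|\le2,\qquad \frac{\partial H}{\partial D_i}=\frac{(1+\xi_i)^2}{k^2}. \tag{17}$$

Because $\bar\xi=0$ and $\overline{\xi^2}\le C\varepsilon_k^2$, it follows that $\|\nabla H\|^2\le(1+C\varepsilon_k^2)/k^2$.

Extend $H$ from $U_k$ to a function $\tilde H$ of all real $D_i$, with the same Lipschitz constant and with $\tilde H\ge d_{k+1}/2$. Define

$$D_B=\tilde H-\theta_k,\qquad \theta_k=\mathbb E\tilde H-d_k.$$

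As a function of $z$, the variable $D_B$ has squared Lipschitz constant at most

$$J_k^{-1}\prod_j(1+C\varepsilon_j^2)\le C/J_k. \tag{18}$$

The Gaussian Poincaré inequality gives $\tau_k\le CJ_k^{-1/2}$. Also, shifting all $z_a$ by $t$ changes $D_B$ by at most $C|t|$.

**All clusters are typical.** We show by induction from the leaves that $\tau_k\ge\frac12J_k^{-1/2}$. This also ensures that the recursion is well defined.

Assume the bound at all levels greater than $k$. By (18) and Gaussian concentration, the standardized variables at those levels are uniformly sub-Gaussian. Call a cluster of level $j$ *typical* if its children satisfy

$$\max_i|X_i|\le C_2\sqrt{j\ln j},\qquad |\bar X|\le j^{-1/4},\qquad \big|\overline{X^2}-1\big|\le j^{-1/4}. \tag{19}$$

For $j\ge k$, a large constant $C_2$ and large $k_0$, Bernstein's inequality bounds the failure probability by

$$2j^2e^{-cC_2^2j\ln j}+4e^{-cj^{3/2}}\le j^{-3j}.$$

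There are at most $j^{2j}$ clusters of level $j$. Hence all clusters of levels $k,\dots,k_1$ are typical except with probability at most $\sum_{j\ge k_0}j^{-j}=o(1)$.

Since $\delta_0\to0$, typical clusters lie in the interior of $U_j$, where $\tilde H=H$. The derivatives in (17) are positive and sum to at least one. On the typical event, decreasing all $z_a$ at unit speed therefore increases $D_B$ at speed at least one. Off this event the speed has absolute value at most $C$. Its expectation is thus at least $1/2$. Gaussian integration by parts gives

$$\Big|\mathrm{Cov}\Big(D_B,\sum_{a\in B}z_a\Big)\Big|\ge\tfrac12,$$

and the Cauchy–Schwarz inequality completes the induction.

The two bounds on $\tau_k$ imply $d_k/d_{k+1}\le C/k$. Hence $\theta_k\ge d_{k+1}/2-d_k>0$, as required.

**The eigenvector.** Put $t_0=(k_0/J_{k_0})^{1/2}$. With probability $1-o(1)$, all clusters are typical and, by Chebyshev's inequality, $|D_{\rm root}|\le t_0$.

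Replace every $z_a$ in the recursion by $z_a-t$, where $|t|\le t_0$. In a cluster of level $j$, each $X_i$ changes by at most

$$Ct_0J_{j+1}^{1/2}\le C\sqrt{k_0}/j\le Cj^{-1/2}.$$

Thus (19) persists with its right sides doubled. The recursion uses true harmonic means for all such $t$, and $D_{\rm root}$ increases with $t$ at speed at least one. Some $|t|\le t_0$ therefore makes $D_{\rm root}=0$.

At this value of $t$, define $\psi_{\rm root}=1$ and $\psi_{B_i}=(1+\xi_i)\psi_B$ for each child $B_i$ of $B$. These numbers are positive. Since $\bar\xi=0$, each $\psi_B$ is the mean of the values at its leaves. Moreover,

$$D_{B_i}\psi_{B_i}=H\psi_B=D_B\psi_B+\theta_k\psi_B.$$

Summing along the path from the root to a leaf gives (16), with $\mu=1/\varepsilon_{k_1}+t$. So $\psi$ is the positive eigenvector.

**The moments.** By (17) and the doubled form of (19), uniformly over clusters,

$$\max_i|\xi_i|=o(1),\qquad \overline{\xi^2}=(1+o(1))\varepsilon_k^2.$$

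Since $\bar\xi=0$, Taylor's formula gives, for fixed $p$,

$$\overline{(1+\xi)^p}=\exp\Big[\big(\tfrac12p(p-1)+o(1)\big)\varepsilon_k^2\Big].$$

Average $\psi^p$ one level at a time and use $\sum\varepsilon_k^2=\sigma^2$. ∎

### 6. Proof of Theorem 3

Apply Lemma 9 to the couplings of Lemma 10. Label the areas by the group $\prod_{k=k_0}^{k_1}\mathbb Z_{k^2}$, with clusters obtained by fixing initial coordinates. Then $\vartheta_{aa'}$ depends only on $a-a'$.

Use the same internal graph for all areas, and label its ports by the nonzero group elements. Join port $x$ of area $a$ to port $-x$ of area $a+x$. Every translation of the group is then a symmetry of the wiring diagram, which proves (i).

Finally, let $k_0$ increase sufficiently slowly with $K$. A diagonal argument preserves (i), $N\le K^2$ and $h\ge h_K$, and gives (ii) for all rational $p$. Convexity in $p$ extends it to all real $p$. Convergence of these moment generating functions gives the Gaussian limit for the histogram of $\ln f$. ∎
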